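\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf x}
\newcommand{\Hinf}[1]{\|#1\|_\infty}

\begin{document}

\title{Trail-Following Convoys with Aperiodic Weights: Bounded Lateral Errors for Identical Followers without the Leader's Trail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When each vehicle of a convoy tracks a blend of its predecessor's trail, with weight $\alpha<1$, and the leader's trail, the lateral errors are known to stay bounded if $\alpha\bar q<1$, where $\bar q$ is the largest tracking gain. Without the leader's trail they accumulate, even for identical vehicles. In the same linear, constant speed model and with the same steering law, we show that a different choice of weights removes the gain condition and, for identical followers, the need for the leader's trail. Each follower combines the trails of its two nearest predecessors with bounded, signed, aperiodic weights, and every fourth follower smooths the result. Identical followers with an unknown common load then have errors bounded uniformly in convoy length, for every stabilizing gain. The smoother's preview grows logarithmically along the convoy; it can be kept fixed for errors caused by the road in the model that retains the curvature rate. For unequal followers, a small leader weight magnifies only the terms due to their differences. The result without the leader fails for one trail and for periodic weights. Finally, with model-inverting feedforward, identical followers that use $R$ trails and no smoother tolerate any relative model error below $(R-1)/(R+1)$, and no linear rule with $R$ trails tolerates a larger error ball uniformly.
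\end{abstract}

\section{Introduction}

A follower that cannot see the lane can steer along the positions recorded by the vehicles in front of it \cite{liu}. It then inherits their errors and adds one of its own. The usual remedy, in lateral as in longitudinal control \cite{seiler}, is to give every follower data from the leader. This requires information to travel the whole length of the convoy, and it is natural to ask when that is necessary.

Liu et al.\ proposed a reference fitted to the trails of the leader and the predecessor \cite{liu}, and Somisetty and Darbha obtained a sufficient condition for it to bound the errors \cite{somisetty}. Li et al.\ formulated the problem in arc length \cite{li1}, and proved uniform energy and peak bounds for heterogeneous platoons in which every vehicle receives the desired path \cite{li2}. The closest work is that of Kumar, Li and Darbha \cite{kumar}, whose model we use. They reduced the propagation to one transfer function $Q_i$ per vehicle. For a leader weight $1-\alpha>0$ and $\bar q=\sup_i\Hinf{Q_i}$, their Theorem~1 gives an $\mathcal L_2$ bound of order $1/(1-\alpha\bar q)$ if $\alpha\bar q<1$, and divergence for identical vehicles if $\alpha\bar q>1$. Their Theorem~2 shows that, at $\alpha=1$, identical vehicles accumulate error even if $\bar q=1$. In longitudinal control, Peters et al.\ used vehicle-dependent weight filters together with leader data \cite{peters}, and Farnam and Sarlette showed that homogeneous local controllers with relative measurements cannot reject disturbances that vary along the chain \cite{farnam}.

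This paper obtains the conclusion of \cite[Thm.~1]{kumar} without its gain condition, and extends it to $\alpha=1$ for identical followers, by changing the way the trails are combined. We use the following terms.
\begin{itemize}
\item A \emph{trail} is the path that a vehicle has actually driven. Vehicles exchange trails only; they do not relay references or tracking errors.
\item A \emph{fitting rule} of \emph{range} $R$ builds each follower's reference linearly from the trails of its $R$ nearest predecessors and from a separate leader term. It is \emph{local} if the leader term is absent.
\item Followers are \emph{identical} if they have the same dynamics and would make the same error when tracking the desired path. The rule need not know either, so their common load and tire stiffness may be unknown.
\end{itemize}
All results concern the linearized model at constant speed. We make three contributions.
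\begin{enumerate}
\item \emph{Bounded errors from two trails.} We give an explicit rule of range two for which identical followers satisfy one bound for all convoy lengths and all $\alpha\in[0,1]$, for every stabilizing gain (Theorem~\ref{thm:main}). Unequal followers have bounded errors for any $\alpha<1$ once the smoothing cutoff is low enough. At $\alpha=1$, follower $i$ needs a preview of order $\log i$. A fixed preview suffices for identical followers if their errors come from the road and the curvature rate is kept in the model (Proposition~\ref{prop:preview}).
\item \emph{What cannot be dispensed with.} The second trail and the aperiodicity are both necessary for a local rule to cope with an unknown load. For equal dynamics, the dependence of our bound on differences between the followers' own errors has the optimal order among rules with bounded range and weights (Theorem~\ref{thm:limits}).
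\item \emph{A sharp tolerance without smoothing.} If the feedforward inverts a nominal model, static weights on $R$ trails bound the errors of identical followers in every $\mathcal L_p$, provided that the relative model error is below $(R-1)/(R+1)$. No local rule of range $R$ has a uniform $\mathcal L_2$ bound on a larger ball (Theorem~\ref{thm:radius}).
\end{enumerate}

\section{Model and fitting rules}

\subsection{Vehicle and controller}

We recall what is needed from \cite[Secs.~II, III-A]{kumar}. Signals are functions of the arc length along the desired path, $s$ is the corresponding Laplace variable, and $\nu$ is the spatial frequency. The curvature of the desired path is $\kappa$. The vector $\x$ of lateral and heading errors of a vehicle at speed $V$ obeys
\begin{equation}
(V^2\mathbf Ms^2+\mathbf Cs+\mathbf L)\x=\mathbf bC_f\delta-\mathbf f\kappa .
\label{eq:model}
\end{equation}
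Here $\delta$ is the steering angle, $\mathbf bC_f$ is its input vector, $\mathbf M=[\mathbf m_1\ \mathbf m_2]$ is the loaded inertia matrix, $\mathbf C=[\mathbf c_1\ \mathbf c_2]$ contains the tire stiffnesses, $\mathbf L=[\mathbf 0\ \ {-\mathbf c_1}]$, and $\mathbf f=V^2\mathbf m_1+\mathbf c_2$. A follower whose reference is offset by $r$ from the desired path sends to a second-order actuator the command
\begin{gather*}
\delta_c=-[k_e\ \ k_\psi+k_\omega Vs]\,\x+q(s)r+K(s)\kappa,\\
q(s)=k_e+k_\psi s+(k_\omega V+K(s))s^2 .
\end{gather*}
The curvature feedforward $K$ is a gain times a moving average. The lateral error of follower $i$ is then
\begin{equation}
e_i=Q_ir_i+w_i,\qquad Q_i=T_iq_i,
\label{eq:prop}
\end{equation}
where $T_i$ is the closed-loop response to an added steering command, and $w_i$ is the vehicle's own error, made when $r_i=0$. The leader has $r_0=0$ and $e_0=w_0$. Unless stated otherwise, $\kappa$ and the $w_i$ are arbitrary signals in $\mathcal L_2(\mathbb R)$.

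For stabilizing gains, $Q_i$ is bounded and analytic on the imaginary axis, and $1-Q_i=O(s^2)$ at the origin \cite[Prop.~2]{kumar}. On any compact set of stabilized loads, tires and feedforward gains, there are therefore $\bar q\ge1$ and $\mu>0$ with
\begin{equation}
|Q_i(j\nu)|\le\bar q,\qquad |1-Q_i(j\nu)|\le\mu\nu^2
\label{eq:class}
\end{equation}
for all $i$ and $\nu$. The rule of Section~\ref{sec:string} uses no other information about the vehicles.

\paragraph*{The curvature rate} At each nonzero frequency, let $y=\kappa/s^2$ denote the lateral coordinate of the desired path. The trail of vehicle $i$ is $y+e_i$, and its reference is $y+r_i$. The right side of \eqref{eq:model} omits the curvature-rate term $-V^2\mathbf m_2s\kappa$. Suppose that it is restored, and put $\tilde\x=\x+[1\ \ s]^Ty$. The matrix on the left of \eqref{eq:model} maps $[1\ \ s]^T$ to $s^2(\mathbf f+V^2\mathbf m_2s)$, so $\tilde\x$ satisfies \eqref{eq:model} with no curvature term. The command becomes $-[k_e\ \ k_\psi+k_\omega Vs]\tilde\x+q(y+r)$. In that model, therefore,
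\begin{equation}
y+e_i=Q_i(y+r_i),\quad\text{that is,}\quad w_i=(Q_i-1)y.
\label{eq:exact}
\end{equation}
We assume \eqref{eq:exact} only where we say so.

\subsection{Fitting rules}

A follower does not know the desired path, so it can filter only whole trails. A rule of range $R$ has the form
\begin{equation}
y+r_i=\sum_{n=1}^{\min(R,i)}F_{in}(y+e_{i-n})+\Lambda_i(y+e_0).
\label{eq:rule}
\end{equation}
The filters $F_{in}$ and $\Lambda_i$ are real. We require them, and also $(\sum_nF_{in}+\Lambda_i-1)/s^2$, to have bounded continuous frequency responses. The last condition says that a straight road is reproduced, and it gives $\sum_nF_{in}(0)+\Lambda_i(0)=1$. A local rule has $\Lambda_i=0$. A filter $F$ has \emph{preview} at most $L$ if $e^{-sL}F$ is causal. The rule of \cite{kumar} is $R=1$, $F_{i1}=\alpha$, $\Lambda_i=1-\alpha$.

\section{Lateral string stability with two trails}
\label{sec:string}

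\subsection{Error propagation through blocks of vehicles}

Consider identical followers and a local rule with static weights, and write $z$ for the unknown value of $Q$. Then
\begin{equation}
e_N=p_N(z)e_0+\frac{1-p_N(z)}{1-z}\,w,
\label{eq:poly}
\end{equation}
where $p_0=1$, $p_i=z\sum_nF_{in}p_{i-n}$ and $p_i(1)=1$. Predecessor following has $p_N=z^N$, and the coefficient of $w$ at $z=1$ is $N$. To prevent accumulation, we keep $p_N$ bounded on a whole disc around $z=1$.

The polynomial $p_N$ has degree at most $N$ and is divisible by $z^{\lceil N/R\rceil}$. Such polynomials are called incomplete \cite{saff}. The radius $(R-1)/(R+1)$ and the density of zeros used below come from their approximation theory in the complex plane, due to Pritsker and Varga \cite{pritsker}. A convoy needs more than a sequence of approximants: each polynomial must arise from the preceding $R$ with bounded real weights, and all of them must be bounded. We achieve this by adding the zeros in the order given by an irrational rotation, and apply the classical small-divisor estimate \cite{katok}.

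Fix $R\ge2$ and $0<\tau<(R-1)/(R+1)$, and let
\[
\Phi(\vartheta)=\vartheta-\frac2{R-1}\sum_{m\ge1}\frac{\tau^m}{m}\sin m\vartheta .
\]
Since $\Phi'\ge1-2\tau/((R-1)(1-\tau))>0$, the map $\Phi$ is a smooth diffeomorphism of the circle. Put $\vartheta_n=\Phi^{-1}(2\pi n\sqrt2)$ and, with $u=1-z$,
\begin{equation}
P_k(z)=z^2\!\!\prod_{n=(k-1)(R-1)+1}^{k(R-1)}\!\!\Bigl(1-\frac{2u}{\tau}\cos\vartheta_n+\frac{u^2}{\tau^2}\Bigr).
\label{eq:P}
\end{equation}
Let $\Pi_k=P_1\cdots P_k$ and $\Pi_0=1$.

\begin{proposition}[Bounded products]
\label{prop:prod}
Let $0<\epsilon<\tau$. On the disc $|1-z|\le\epsilon$, the functions $\Pi_k$, $1/\Pi_k$ and $(1-\Pi_k)/(1-z)$ are bounded by a constant that depends only on $R$, $\tau$ and $\epsilon$.
\end{proposition}

\begin{proof}
For $|u|\le\epsilon$, define
\[
g(\varphi,u)=-2\sum_{m\ge1}\frac{u^m}{m}\Bigl(\frac1{R-1}+\frac{\cos(m\Phi^{-1}(\varphi))}{\tau^m}\Bigr).
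\]
Expanding the logarithms of the factors in \eqref{eq:P} gives
\[
\Pi_k=\exp\sum_{n=1}^{k(R-1)}g(2\pi n\sqrt2,u).
\]
The mean of $g$ over $\varphi$ is zero, because
\[
\frac1{2\pi}\int_0^{2\pi}\cos(m\vartheta)\,\Phi'(\vartheta)\,d\vartheta=-\frac{\tau^m}{R-1}.
\]
The series may be differentiated three times in $\varphi$, so the remaining Fourier coefficients satisfy $|\hat g_m|\le C|u||m|^{-3}$. For $m\ne0$, let $m'$ be the integer nearest to $m\sqrt2$. From $|2m^2-m'^2|\ge1$ we get $|m\sqrt2-m'|\ge1/(4|m|)$. Hence, for every $M$,
\begin{equation}
\Bigl|\sum_{n=1}^Me^{2\pi jmn\sqrt2}\Bigr|\le\frac1{2\operatorname{dist}(m\sqrt2,\mathbb Z)}\le2|m|.
\label{eq:div}
\end{equation}
Summing over $m$ bounds the exponent by $C'|u|$, uniformly in $k$. The three claims follow.
\end{proof}

\paragraph*{The two-trail rule} For the rest of this section, take $R=2$ and $\tau=1/4$ in \eqref{eq:P}, and set
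\[
a_k=1-\sqrt{17-8\cos\vartheta_k},\qquad b_k=16/a_k^2 .
\]
Then $a_k\in[-4,-2]$ and $b_k\in[1,4]$. The followers form blocks of four. In block $k\ge1$, with $n=4k-4$,
\begin{equation}
\begin{aligned}
r_{n+1}&=e_n,\\
r_{n+2}&=a_ke_{n+1}+(1-a_k)e_n,\\
r_{n+3}&=b_ke_{n+2}+(1-b_k)e_{n+1},\\
X_k&=a_ke_{n+3}+(1-a_k)e_{n+2},\\
r_{4k}&=\alpha\bigl[H_kX_k+(H_k-1)y\bigr]+(1-\alpha)e_0 .
\end{aligned}
\label{eq:two}
\end{equation}
Thus the last vehicle of the block applies a smoother $H_k$ to its combined trail $y+X_k$. It alone has a leader term, and for $\alpha=1$ the rule is local. No weight exceeds $5$ in magnitude.

Suppose that vehicles $n,\dots,n+3$ have $Q_i=z$ and $w_i=w$. If $w=0$, then $e_{n+2}=z(1-a_ku)e_n$ and $e_{n+3}=z^2(1-a_kb_ku)e_n$. Since $a_k^2b_k=16$ and $2a_k-a_k^2+16=8\cos\vartheta_k$,
\[
X_k=z(1-8u\cos\vartheta_k+16u^2)e_n=P_k(z)r_n .
\]
For general $w$, each step preserves the value $w/(1-z)$, so
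\begin{equation}
X_k=P_k(z)r_{4k-4}+\frac{1-P_k(z)}{1-z}\,w .
\label{eq:block}
\end{equation}
This polynomial identity also holds at $z=1$.

\paragraph*{The smoother} Its purpose is to suppress the frequencies at which $Q$ leaves the disc. Choose a cutoff $0<\nu_1\le(8\mu)^{-1/2}$, and put
\[
h=8/\nu_1,\quad\Gamma=(9\bar q)^4,\quad m_k=\lceil\log_3(2\Gamma k^2)\rceil .
\]
Let $\lambda(\nu)=\sin^2(\nu h/2)/(\nu h/2)^2$ be the response of the triangular window on $[-h,h]$. We use the maximally flat polynomial of \cite{herrmann},
\[
H_k=\sum_{n=m_k}^{2m_k-1}\binom{2m_k-1}{n}\lambda^n(1-\lambda)^{2m_k-1-n}.
\]
Its preview is $(2m_k-1)h=O(\log k)$. The binomial theorem gives $0\le H_k\le1$, $H_k\le(4\lambda)^{m_k}$ and $1-H_k\le(4-4\lambda)^{m_k}$. Since $\lambda\le4/(\nu h)^2$ and $1-\lambda\le(\nu h)^2/12$,
\begin{gather}
H_k\le1/(2\Gamma)\quad\text{for }|\nu|\ge\nu_1,\label{eq:stop}\\
|(H_k-1)y|\le(1-H_k+3^{-m_k})\,h^2|\kappa| .\label{eq:pass}
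\end{gather}
In \eqref{eq:pass}, the term $1-H_k$ covers $|\nu h|\ge1$, and the term $3^{-m_k}$ covers $|\nu h|\le1$.

\subsection{Arbitrary leader weight}

We separate the size of the inputs from the differences between the followers:
\begin{gather*}
B=\|e_0\|_2+\|w_1\|_2+h^2\|\kappa\|_2,\quad
\sigma=\sup_{i\ge1}\|w_i-w_1\|_2,\\
\eta=\sup_{i\ge1}\ \sup_{|\nu|\le\nu_1}|Q_i(j\nu)-Q_1(j\nu)| .
\end{gather*}

\begin{theorem}[Bounded errors]
\label{thm:main}
Assume \eqref{eq:class} and $\sigma<\infty$, and use the rule \eqref{eq:two}. There are an absolute constant $c$, and a constant $C$ depending only on $\bar q$, such that for all $\alpha\in[0,1]$ and $N\ge1$, with $\rho=\alpha(1+c\eta)$,
\begin{equation}
\|e_N\|_2\le C\Bigl[B+(\sigma+\eta B)\sum_{n=0}^{N-1}\rho^n\Bigr].
\label{eq:main}
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] Identical followers satisfy $\sup_N\|e_N\|_2\le CB$ for every $\alpha\in[0,1]$, including the local rule $\alpha=1$.
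\item[(b)] If $\alpha<1$ and $2c\mu\nu_1^2\le1-\alpha$, then $\rho<1$. The errors of unequal followers are then bounded uniformly in $N$, whatever the value of $\alpha\bar q$.
\item[(c)] If $\rho<1$, then \eqref{eq:main} remains valid when $k$ is replaced by $\min\{k,(1-\rho)^{-1}\}$ in $m_k$. The preview is then bounded along the convoy.
\end{enumerate}
\end{theorem}

\begin{proof}
We work at a fixed frequency and use the same letters for signals and their transforms. Put $z=Q_1(j\nu)$ and $w=w_1$. As $r_0=0$, we may set $Q_0=Q_1$. Let
\[
\xi=|e_0|+|w|+h^2|\kappa|,\qquad
\sigma_k=\!\!\sum_{i=\max(1,4k-4)}^{4k-1}\!\!|w_i-w| .
\]
By Parseval's theorem, their norms in $\mathcal L_2(d\nu/2\pi)$ are at most $B$ and $4\sigma$. In each of the first four lines of \eqref{eq:two}, the absolute values of the weights sum to at most $9$. Therefore, for $4k-4\le i<4k$,
\begin{equation}
|e_i|,\ |X_k|\le\Gamma|r_{4k-4}|+C(\xi+\sigma_k).
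\label{eq:crude}
\end{equation}
It suffices to bound $\|r_{4k}\|_2$.

\emph{High frequencies.} For $|\nu|>\nu_1$, \eqref{eq:stop}, \eqref{eq:pass} and \eqref{eq:crude} give
\[
|r_{4k}|\le\tfrac12|r_{4k-4}|+C(\xi+\sigma_k).
\]
The norm of $r_{4k}$ on this band is thus at most $C(B+\sigma)$.

\emph{Low frequencies.} For $|\nu|\le\nu_1$, all $Q_i$ lie within $1/8$ of $1$, and all constants in this step are absolute. The quantity $X_k$ is linear in $r_{4k-4}$ and $w_{4k-4},\dots,w_{4k-1}$. Its coefficients are polynomials of degree at most four in the $Q_i$, with bounded coefficients. Hence $X_k$ differs from the right side of \eqref{eq:block} by a term $D_k$ with
\[
|D_k|\le c_1\bigl[\eta(|r_{4k-4}|+\xi)+\sigma_k+\mathbf 1_{k=1}\xi\bigr].
\]
The last term accounts for $w_0=e_0$. Define
\[
v_k=\frac{1-\Pi_k(z)}{1-z}\,w,\quad Z_k=\frac{r_{4k}-v_k}{\Pi_k(z)},\quad\beta_k=\alpha H_k .
\]
Then $Z_0=0$, $0\le\beta_k\le\alpha$, and $X_k=\Pi_kZ_{k-1}+v_k+D_k$. The last line of \eqref{eq:two} becomes
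\begin{multline*}
Z_k=\beta_kZ_{k-1}+\Pi_k^{-1}\bigl[\beta_kD_k-(1-\beta_k)v_k\\
+\alpha(H_k-1)y+(1-\alpha)e_0\bigr].
\end{multline*}
Proposition~\ref{prop:prod} with $\epsilon=1/8$ gives $|\Pi_k^{-1}|\le c_2$, $|v_k|\le c_2\xi$ and $|r_{4k-4}|\le c_2(|Z_{k-1}|+\xi)$. Both $1-\alpha$ and $\alpha(1-H_k)$ are at most $1-\beta_k$. Using \eqref{eq:pass}, we obtain an absolute constant $c$ such that
\begin{multline}
|Z_k|\le\beta_k(1+c\eta)|Z_{k-1}|+c(1-\beta_k+t_k)\xi\\
+c(\eta\xi+\sigma_k),
\label{eq:Z}
\end{multline}
where $t_k=(2\Gamma k^2)^{-1}+\mathbf 1_{k=1}$, so that $\sum_kt_k\le2$.

The forcing $c(1-\beta_k)\xi$ is matched by the damping $\beta_k$. To use this, put $\bar Z_k=c\xi(1+t_1+\dots+t_k)$ and $Y_k=\max\{|Z_k|-\bar Z_k,0\}$. Then $c\xi\le\bar Z_k\le3c\xi$, and
\[
\beta_k\bar Z_{k-1}+c(1-\beta_k+t_k)\xi\le\bar Z_k .
\]
Substituting $|Z_{k-1}|\le Y_{k-1}+\bar Z_{k-1}$ into \eqref{eq:Z} yields
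\[
Y_k\le\rho Y_{k-1}+(3c^2+c)\eta\xi+c\sigma_k,\qquad Y_0=0 .
\]
Take norms over the band and iterate. Since $|r_{4k}|\le c_2(Y_k+3c\xi+\xi)$, this, the high-frequency bound and \eqref{eq:crude} prove \eqref{eq:main}.

In (a), $\eta=\sigma=0$. In (b), \eqref{eq:class} gives $\eta\le2\mu\nu_1^2$, so $\rho\le\alpha(2-\alpha)<1$. In (c), \eqref{eq:stop} still holds and $3^{-m_k}\le t_k+(1-\rho)$. This adds $c(1-\rho)\xi$ to the recursion for $Y_k$, and hence at most $cB$ to its norm.
\end{proof}

In \cite[Thm.~1]{kumar}, the geometric sum multiplies the whole error $\sup_i\|w_i\|_2$, and its ratio is $\alpha\bar q$. In \eqref{eq:main}, it multiplies only terms that vanish for identical followers, and its ratio exceeds $\alpha$ only through the spread $\eta$. Part~(a) covers the convoys for which \cite[Thm.~2]{kumar} proves accumulation. The negative results of \cite{kumar} are not contradicted, since they concern a fixed weight on one predecessor. The costs are a larger constant, the preview, and the term $h^2\|\kappa\|_2$, which grows as the cutoff is lowered.

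\begin{remark}
The inequalities in the proof hold at each frequency, so they may be multiplied by $(1+\nu^2)^{1/2}$ before integration. Hence \eqref{eq:main} also holds with the Sobolev norm $(\|\cdot\|_2^2+\|(\cdot)'\|_2^2)^{1/2}$ throughout. When the inputs are bounded in this norm, (a) and (b) bound the peak errors uniformly as well.
\end{remark}

\subsection{Local information and fixed preview}

For $\alpha=1$, Theorem~\ref{thm:main} allows any common error $w$, but its preview grows. Under \eqref{eq:exact}, a second use of the rotation removes the growth. We take a causal low-pass filter and cancel its accumulated phase distortion with all-pass sections.

\begin{proposition}[Fixed preview]
\label{prop:preview}
Given $\bar q$ and $\mu$, there are constants $L,C$ and filters $H_k$, each with preview at most $L$, with the following property. Under \eqref{eq:two} with $\alpha=1$, any identical followers that satisfy \eqref{eq:class} and \eqref{eq:exact} have
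\[
\sup_N\|e_N\|_2\le C(\|e_0\|_2+\|\kappa\|_2).
\]
\end{proposition}

\begin{proof}
Take $\nu_1=(8\mu)^{-1/2}$ and write $\mathcal H_k=H_1\cdots H_k$. We construct filters with $|H_k|\le1$, with $|H_k|\le1/(2\Gamma)$ for $|\nu|\ge\nu_1$, and with $|\mathcal H_k-1|\le C\nu^2$. These properties suffice. Indeed, \eqref{eq:exact} and \eqref{eq:two} give
\[
y+e_{4k}=\mathcal H_k\Pi_k(Q)(y+e_0).
\]
The factor $\mathcal H_k\Pi_k(Q)$ is uniformly bounded and differs from $1$ by at most $C\nu^2$. For $|\nu|\le\nu_1$, this follows from Proposition~\ref{prop:prod} and \eqref{eq:class}. For $|\nu|>\nu_1$, it follows from $|P_k(Q)|\le\Gamma$. Thus $|e_{4k}|\le C(|e_0|+|\kappa|)$. The next three vehicles obey a bound of the same form, because the weights are bounded and $|w|\le\mu|\kappa|$.

Choose the unit of length so that $\nu_1=4$. Let $\chi\ge0$ be smooth and even, zero for $|\nu|\le3$, and equal to $\log(2\Gamma)$ for $|\nu|\ge4$. The outer function
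\[
H_\circ(s)=\exp\Bigl(-\frac1\pi\int_{\mathbb R}\frac{s\,\chi(\nu)}{s^2+\nu^2}\,d\nu\Bigr)
\]
is causal and stable, and $|H_\circ(j\nu)|=e^{-\chi(\nu)}$ by Poisson's formula. Near the origin, $\log H_\circ=-\sum_mo_ms^m$ with $o_m=O(3^{-m})$. Here and below, $m$ runs over positive odd integers. For $|\vartheta|<\pi/2$, the stable all-pass section
\[
A_\vartheta(s)=\frac{s^2-2s\cos\vartheta+1}{s^2+2s\cos\vartheta+1}
\]
has $\log A_\vartheta=-4\sum_ms^m\cos(m\vartheta)/m$ for $|s|<1$.

For a positive integer $J$, define on $(-\pi/2,\pi/2)$
\[
f(\vartheta)=f_1\cos\vartheta-\frac1{2\pi J}\sum_{m\ge3}m\,o_m\cos m\vartheta,
\]
with $f_1$ chosen so that $\int f=1$. For odd $m$, we have $\cos m\vartheta=\pm\cos\vartheta\,U_{m-1}(\sin\vartheta)$, where $U_{m-1}$ is the Chebyshev polynomial of the second kind. Its derivatives of any fixed order on $[-1,1]$ grow polynomially in $m$. Hence $f/\cos\vartheta$ is a smooth function of $\sin\vartheta\in[-1,1]$, and tends uniformly to $1/2$ as $J\to\infty$. Fix $J$ so that it is positive, and let $\vartheta(t)$ be the quantile function of the density $f$. Then $\sin\vartheta(t)$ is a smooth diffeomorphism from $[0,1]$ to $[-1,1]$, so $\cos\vartheta(t)$ is $\sqrt{t(1-t)}$ times a smooth function.

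For $|s|\le1/2$, put
\[
g(t,s)=-\sum_{m\ge3}\Bigl(\frac{o_m}J+\frac{4\cos m\vartheta(t)}m\Bigr)s^m .
\]
Orthogonality gives $\int f\cos m\vartheta\,d\vartheta=-mo_m/(4J)$ for $m\ge3$, so $g$ has mean zero in $t$. Apart from a term independent of $t$, it is $\sqrt{t(1-t)}$ times a function of $C^2$ norm $O(|s|^3)$. Its $n$th Fourier coefficient is therefore $O(|s|^3|n|^{-3/2})$: integrate by parts once, and once more on $[1/|n|,1-1/|n|]$.

The points $n\sqrt2$, $0\le n\le M$, are at least $1/(4M)$ apart modulo one, so $\sum_{n=1}^M1/\operatorname{dist}(n\sqrt2,\mathbb Z)=O(M\log M)$. Summation over dyadic ranges shows that $\sum_{n\ge1}n^{-3/2}/\operatorname{dist}(n\sqrt2,\mathbb Z)$ is finite. Let $t_n$ now denote the fractional part of $n\sqrt2$. The first inequality in \eqref{eq:div} gives $|\sum_{n=1}^Mg(t_n,s)|\le C|s|^3$ for every $M$.

Finally, with $n$ running from $(k-1)J+1$ to $kJ$, set
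\[
H_k=e^{sL_k}H_\circ\prod_nA_{\vartheta(t_n)},\quad L_k=o_1+4\sum_n\cos\vartheta(t_n).
\]
The preview is at most $o_1+4J$, and $|H_k|=e^{-\chi}$. Also, $\log\mathcal H_k=\sum_{n=1}^{kJ}g(t_n,s)$, which gives $|\mathcal H_k-1|\le C\nu^2$ for $|\nu|\le1/2$. For larger $|\nu|$, use $|\mathcal H_k-1|\le2$.
\end{proof}

\subsection{Limits of simpler rules}

The following statements allow any preview.

\begin{theorem}[Accumulation]
\label{thm:limits}
Consider a rule \eqref{eq:rule} with $|\Lambda_i(0)|\le1-\alpha$ for all $i$, where $\alpha\in[0,1]$, and vehicles whose $Q_i$ are analytic on the imaginary axis and satisfy \eqref{eq:class}.
\begin{enumerate}
\item[(a)] Let $R=1$. Take two vehicle types whose own steady errors per unit curvature are $d\ne d'$, and form one convoy entirely from each type. For every $N$, in at least one of the two convoys the $\mathcal L_2$ gain from $\kappa$ to $e_N$ is at least $\frac12|d-d'|\sum_{n=0}^{N-1}\alpha^n$.
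\item[(b)] Let the rule be local, with $F_{i+M,n}=F_{in}$ for all large $i$. Consider convoys in which all vehicles have the same $Q$ and satisfy \eqref{eq:exact}. The gain from $\kappa$ to $e_N$ is bounded in $N$ for at most $M$ distinct functions $Q$.
\item[(c)] Let $\sum_nn|F_{in}(0)|\le\bar F$ for all $i$. For every $N\ge2$, there are inputs with $\kappa=e_0=w_1=0$ and $0<\sigma<\infty$ such that
\[
\|e_N\|_2\ge\frac{(N-1)\,\sigma}{2(\bar F+(1-\alpha)N)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $(d-d')\Delta_i$ be the difference between the two transfer functions from $\kappa$ to $e_i$ at $s=0$. The curvature term contributed by the rule is the same in both convoys and cancels. Since $Q(0)=1$, we have $\Delta_0=1$ and
\[
\Delta_i-1=(1-\Lambda_i(0))(\Delta_{i-1}-1)+1 .
\]
As $1-\Lambda_i(0)\ge\alpha$, it follows that $\Delta_N\ge\sum_{n<N}\alpha^n$. Each gain is at least the modulus of the response at $s=0$.

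(b) Suppose that $M+1$ distinct functions give gains at most $C$. Choose $\nu\ne0$ with $C\nu^2\le1/2$ at which their values are distinct and nonzero. This is possible by analyticity. For each such value $z$, the ratios $\zeta_i=(y+e_i)/y$ satisfy $|\zeta_i-1|\le1/2$ and $\zeta_i=z\sum_nF_{in}(j\nu)\zeta_{i-n}$. Average this equation over longer and longer stretches of each residue class modulo $M$, and pass to a convergent subsequence. The boundary terms vanish because $\zeta_i$ is bounded. The limit is a nonzero vector $\bar\zeta\in\mathbb C^M$ with $\bar\zeta=z\mathbf F\bar\zeta$, where the $M\times M$ matrix $\mathbf F$ depends only on the rule and on $\nu$. Then $\mathbf F$ has $M+1$ distinct eigenvalues $1/z$, which is impossible.

(c) Prescribe $e_i=(i-1)v$ for $1\le i\le N$, and define $w_i=e_i-Q_ir_i$ for these $i$ and $w_i=0$ for $i>N$. Then $w_1=0$. At $s=0$, the transfer function from $v$ to $w_i$, $i\le N$, equals
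\[
(i-1)\Lambda_i(0)+\sum_nF_{in}(0)\min\{n,i-1\},
\]
whose modulus is at most $\bar F+(1-\alpha)N$. If $v\ne0$ has its spectrum close enough to zero, then $\sigma\le2(\bar F+(1-\alpha)N)\|v\|_2$.
\end{proof}

A change of load generally changes $d$ \cite[Prop.~1]{kumar}. By (a), no filtering of a single predecessor's trail can then give the bound of Theorem~\ref{thm:main}(a). By (b), no periodic local rule of any range can give it for a continuum of vehicles. The lower bound in (c) has the order of $\min\{N,(1-\alpha)^{-1}\}$, as does the coefficient of $\sigma$ in \eqref{eq:main} when $\eta=0$. In the spirit of \cite{farnam}, leader information remains necessary against errors that differ arbitrarily between followers.

\section{Load uncertainty and static weights}

The smoother was used because $Q$ tends to zero at high frequency. A dynamic feedforward can instead keep $Q$ near $1$ at all frequencies. Let $T_{\mathrm n}$ be $T$ for the unladen vehicle, and take
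\[
K(s)=\frac{T_{\mathrm n}(s)^{-1}-k_e-k_\psi s}{s^2}-k_\omega V .
\]
There is no pole at the origin, by \cite[Prop.~2]{kumar}. The remaining poles are zeros of $T_{\mathrm n}$. They are stable, being roots of a quadratic with positive coefficients \cite[Sec.~III-A]{kumar}. This feedforward needs no preview, but it uses two derivatives of the reference curvature to invert the actuator. It gives $Q=T/T_{\mathrm n}$, so $\Hinf{1-Q}$ is the relative model error caused by the load and the tires.

Let $\mathcal Q_\epsilon$ be the set of stable, proper, real rational functions with $1-Q=O(s^2)$ at the origin and $\Hinf{1-Q}\le\epsilon$.

\begin{theorem}[Tolerance of $R$ trails]
\label{thm:radius}
Let the followers be identical, with $Q_i=Q$ and $w_i=w$ for $i\ge1$, and put $\epsilon_R=(R-1)/(R+1)$.
\begin{enumerate}
\item[(a)] If $0<\epsilon<\epsilon_R$, there is a local rule of range $R$, whose $F_{in}$ are uniformly bounded real constants, such that
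\[
\sup_N\|e_N\|_p\le C(\|e_0\|_p+\|w\|_p)
\]
for all $Q\in\mathcal Q_\epsilon$ and $1\le p\le\infty$. For $p=2$, the constant depends only on $R$ and $\epsilon$. For other $p$, it may also depend on $Q$.
\item[(b)] If $\epsilon>\epsilon_R$, there is no local rule of range $R$, with any filters and preview, for which one constant $C$ gives $\sup_N\|e_N\|_2\le C(\|e_0\|_2+\|w\|_2+\|\kappa\|_2)$ for all inputs and all $Q\in\mathcal Q_\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Choose $\epsilon<\epsilon'<\tau<\epsilon_R$. We realize $P_k$ of \eqref{eq:P} with a block of $2R$ vehicles. Write $P_k=z^2S(z)$. Then $S$ has degree $2R-2$, $S(1)=1$, and $S_0:=S(0)>0$. Put
\[
E_0(z)=-S_0+(1+S_0)z^{R-1}.
\]
The real polynomial $(S+E_0)/z$ has odd degree $2R-3$ and equals $2$ at $z=1$. It therefore factors as $E_1E_2$, with real factors of degrees $R-1$ and $R-2$, normalized by $E_1(1)=1$ and $E_2(1)=2$. Its coefficients are bounded uniformly in $k$, and its leading coefficient is $\tau^{2-2R}$. Its roots are thus bounded, and they stay away from $1$, where its value is $2$. Hence $E_1$ and $E_2$ have uniformly bounded coefficients.

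Consider the polynomials
\begin{gather*}
\pi_n=z^n\ \ (0\le n<R),\qquad\pi_R=zE_0,\\
\pi_{R+n}=z^{n+1}E_1\ \ (1\le n<R),\qquad\pi_{2R}=P_k .
\end{gather*}
For $n\ge1$, each $\pi_n/z$ is a combination, with bounded real weights, of at most $R$ immediately preceding members of this list. There are three nontrivial cases.
\begin{itemize}
\item $\pi_R/z=-S_0\pi_0+(1+S_0)\pi_{R-1}$.
\item $\pi_{R+1}/z=zE_1$ is a combination of $\pi_1,\dots,\pi_{R-1}$ and $z^R=(\pi_R+S_0\pi_1)/(1+S_0)$.
\item $\pi_{2R}/z=-\pi_R+z^2E_1E_2$, and the last term combines $\pi_{R+1},\dots,\pi_{2R-1}$ with the coefficients of $E_2$.
\end{itemize}
In all other cases, $\pi_n/z=\pi_{n-1}$. Evaluation at $z=1$ shows that each set of weights sums to one.

Use these weights in block $k$. Then \eqref{eq:poly} holds with $p_N=\Pi_{k-1}\pi_n$ for $N=2R(k-1)+n$. By Proposition~\ref{prop:prod}, the $p_N$ are uniformly bounded on $|1-z|\le\epsilon'$. By Cauchy's estimates, the coefficients of $(1-z)^m$ in $p_N$ and in $(1-p_N)/(1-z)$ are at most $C(\epsilon')^{-m}$ in modulus. On $\mathcal L_2$, the norm of $(1-Q)^m$ is at most $\epsilon^m$, and summing over $m$ proves the claim. On $\mathcal L_p$, it is at most the norm of $(1-Q)^m$ in the convolution algebra $\mathcal L_1(\mathbb R)$ with a unit adjoined. By Gelfand's spectral radius formula, the $m$th root of that norm tends to $\Hinf{1-Q}<\epsilon'$, so the sum converges again.

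(b) We may assume $\epsilon<1$. Suppose that the bound holds, and fix $\nu>0$ with $C\nu^2\le1/2$. Define $p_0=1$ and $p_i(z)=z\sum_nF_{in}(j\nu)p_{i-n}(z)$. For $Q=1$ and $e_0=w=0$, we have $e_N=(p_N(1)-1)y$ at this frequency. Hence $|p_N(1)|\ge1/2$ for all $N$.

For $\kappa=w=0$, we have $e_N=p_N(Q(j\nu))e_0$. Every point of the disc $\mathcal D=\{|1-z|<\epsilon\}$ is a value $Q(j\nu)$ with $Q\in\mathcal Q_\epsilon$. To see this, take
\[
1-Q=\beta\,\frac{s^2}{(s+s_1)^2}\Bigl(\frac{s_2-s}{s_2+s}\Bigr)^3
\]
with $s_1>0$ small, and set the modulus by $\beta\in[0,\epsilon]$ and the phase by $s_2>0$. Thus $|p_N|\le C$ on $\overline{\mathcal D}$.

Put $\zeta=\epsilon/(1-z)$. The function $\zeta^Np_N(1-\epsilon/\zeta)$ is a polynomial in $\zeta$, is bounded by $C$ on $|\zeta|=1$, and has a zero of order at least $N/R$ at $\zeta=\epsilon$. Dividing out the Blaschke factor and applying the maximum principle gives, for $z\notin\mathcal D$,
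\begin{gather*}
\log|p_N(z)|\le\log C+N\Psi(z),\\
\Psi=\frac1R\log\Bigl|\frac{\zeta-\epsilon}{1-\epsilon\zeta}\Bigr|-\log|\zeta| .
\end{gather*}
The function $\Psi$ vanishes on $|\zeta|=1$. Its radial derivative in $\zeta$ at $\zeta=1$ is $(1+\epsilon)/(R(1-\epsilon))-1$, which is positive because $\epsilon>\epsilon_R$. So there is a small disc $\mathcal D'$, centered at $1-\epsilon$, with $\Psi<0$ on $\overline{\mathcal D'}\setminus\overline{\mathcal D}$. On the boundary of $\mathcal D\cup\mathcal D'$, $\Psi$ is then nonpositive, and negative on an arc. Let $\omega$ be the harmonic measure of this domain at $z=1$. Since $\log|p_N|$ is subharmonic,
\[
\log|p_N(1)|\le\log C+N\int\Psi\,d\omega\longrightarrow-\infty .
\]
This contradicts $|p_N(1)|\ge1/2$.
\end{proof}

The tolerance is $0$ for one trail, $1/3$ for two and $1/2$ for three. For $p=\infty$, part~(a) bounds the peak errors under persistent bounded inputs, such as the offsets on a long winding road. Part~(b) concerns the whole ball $\mathcal Q_\epsilon$, and a particular family of loads may allow more. The case $\epsilon=\epsilon_R$ is not settled here.

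\section{Numerical example}

On a long arc, the offsets can be evaluated directly. Suppose that all vehicles, including the leader, have the same unknown own error $d\kappa$, and take $\alpha=1$ in \eqref{eq:two} with the maximally flat smoother. At $s=0$, we have $Q=H_k=1$ and $(H_k-1)/s^2=0$. Since $P_k'(1)=2+8\cos\vartheta_k$, \eqref{eq:block} gives
\[
e_{4k}=d\kappa\Bigl[1+\sum_{n=1}^k(2+8\cos\vartheta_n)\Bigr].
\]
The angles are distributed so that $\cos\vartheta_n$ has mean $-1/4$, and the sum is bounded by Proposition~\ref{prop:prod}. Table~\ref{tab:arc} compares it with predecessor following, for which $e_N=(N+1)d\kappa$. The first three vehicles of block $k$ differ from vehicle $4k-4$ by $1$, $1+a_k$ and $2+16/a_k$ times $d\kappa$, and hence by at most $6|d\kappa|$. The signed weights offer no advantage for the first few followers; their benefit appears in long convoys.

\begin{table}[t]
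\centering
\caption{Steady offset of vehicle $N=4k$ on an arc, in units of $d\kappa$, for two local rules.}
\label{tab:arc}
\setlength{\tabcolsep}{2.5pt}
\begin{tabular}{@{}lrrrrrrr@{}}
\toprule
$N$ & 4 & 8 & 12 & 16 & 20 & 24 & 28\\
\midrule
$\cos\vartheta_k$ & $-0.93$ & $0.00$ & $-0.37$ & $-0.76$ & $0.62$ & $-1.00$ & $0.43$\\
One trail & 5 & 9 & 13 & 17 & 21 & 25 & 29\\
Two trails & $-4.4$ & $-2.4$ & $-3.3$ & $-7.4$ & $-0.4$ & $-6.4$ & $-1.0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

In the linear model of trail following, an error common to identical followers need not accumulate, even when its size and the vehicle dynamics are unknown. Two trails, aperiodic weights and a smoother bound it for every stabilizing gain, without the leader's trail. For unequal followers, any positive leader weight on every fourth vehicle suffices with a suitable cutoff. With model-inverting feedforward and identical followers, the smoother can be omitted when the relative model error is below $(R-1)/(R+1)$.

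The constants have not been optimized, and the smoothing windows used in the proofs are much longer than ordinary gaps between vehicles. Independent measurement noise counts as a difference between followers and is not cancelled. Shorter filters, varying speed and the nonlinear path geometry remain open.

\begin{thebibliography}{99}
\bibitem{liu} M.~Liu, N.~Somisetty, S.~Rathinam, and S.~Darbha, ``Robust lateral control of a convoy of autonomous and connected vehicles with limited preview,'' \emph{IEEE Trans. Intell. Transp. Syst.}, vol.~27, no.~9, pp.~10797--10811, 2026.
\bibitem{seiler} P.~Seiler, A.~Pant, and K.~Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~10, pp.~1835--1842, 2004.
\bibitem{somisetty} N.~Somisetty and S.~Darbha, ``Lateral string stability in autonomous and connected vehicle platoons,'' preprint, 2024.
\bibitem{li1} S.~Li, S.~Darbha, and Y.~Zhou, ``Lateral string stability for vehicle platoons: Formulation, definition, and analysis,'' arXiv:2605.01731, 2026.
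\bibitem{li2} S.~Li, S.~Darbha, and Y.~Zhou, ``Robust lateral string stability and error attenuation for heterogeneous vehicle platoons,'' arXiv:2611.30307, 2026.
\bibitem{kumar} N.~Kumar, S.~Li, and S.~Darbha, ``Course-referenced lateral control of trail-following convoys: String stability and adaptive feedforward under load uncertainty,'' arXiv:2611.20320, 2026.
\bibitem{peters} A.~A. Peters, O.~Mason, and R.~H. Middleton, ``Leader following with non-homogeneous weights for control of vehicle formations,'' 2016, Maynooth University Research Archive, eprint 10032.
\bibitem{farnam} A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.
\bibitem{saff} E.~B. Saff and R.~S. Varga, ``Uniform approximation by incomplete polynomials,'' \emph{Int. J. Math. Math. Sci.}, vol.~1, no.~4, pp.~407--420, 1978.
\bibitem{pritsker} I.~E. Pritsker and R.~S. Varga, ``Weighted polynomial approximation in the complex plane,'' \emph{Electron. Res. Announc. Amer. Math. Soc.}, vol.~3, pp.~38--44, 1997.
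\bibitem{katok} A.~Katok and B.~Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge Univ. Press, 1995.
\bibitem{herrmann} O.~Herrmann, ``On the approximation problem in nonrecursive digital filter design,'' \emph{IEEE Trans. Circuit Theory}, vol.~18, no.~3, pp.~411--413, 1971.
\end{thebibliography}

\end{document}
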